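\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\PPAD}{\ensuremath{\mathrm{PPAD}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\ExistR}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\Ie}{\ensuremath{(\mathrm{I},\eps)}}
\newcommand{\De}{\ensuremath{(\mathrm{D},\eps)}}
\newcommand{\GapRule}{\ensuremath{\eps}\textup{\textsc{-CDS-GapRule}}}
\newcommand{\bank}[1]{\left\langle #1\right\rangle}
\newcommand{\NOR}{\mathsf{NOR}}
\newcommand{\NOT}{\mathsf{NOT}}
\newcommand{\ORg}{\mathsf{OR}}
\newcommand{\ANDg}{\mathsf{AND}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fail}{fail}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

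\begin{document}

\title{Sharp Thresholds for Continuous Clearing in\\Financial Networks with Credit Default Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A financial network with credit default swaps (CDSs) can have many clearing vectors. Dohn, Hansen and Klinkby showed that deciding whether one of them keeps a given bank solvent is \ExistR-complete. We ask whether clearing vectors can be selected so that they vary continuously with the shock. For non-degenerate networks without default costs we show that this is undecidable, already with two shocked banks, and we determine how large a fixed error $\eps$ the lower bound tolerates.

Suppose that an approximate solution must give full recovery to every \emph{funded} bank, whose external assets exceed all it could owe. Then the question is undecidable for $\eps<\theta\approx0.2834$, and for $\eps>\theta$ the answer is always yes. If all CDS writers are funded, the threshold is $3-2\sqrt2\approx0.1716$. Both values exceed the corresponding thresholds for \PPAD-hardness of clearing a single shock. For the approximation notion of Dohn, Hansen and Klinkby, undecidability holds for every $\eps<1$, even for telling networks with an exact continuous selection from those in which every approximate selection jumps by at least $1-\eps$. With one shocked bank and $0<\eps<1$, this gap problem is \PSPACE-complete.
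\end{abstract}

\section{Introduction}

A regulator who runs a stress test does not know the size of the coming shock, and so evaluates the financial system on a range of shocks. One would like a small revision of the shock to cause only a small revision of the payments. In the model of Eisenberg and Noe~\cite{EN}, where banks are linked by debt alone, this comes for free: when external assets are positive, the clearing payments are unique and depend continuously on them. Schuldenzucker, Seuken and Battiston~\cite{SSB20} added credit default swaps (CDSs) to the model and showed that uniqueness is then lost. A clearing vector has to be \emph{selected}. We study how hard it is to make this selection consistently across shocks. All networks in this paper are non-degenerate and have no default costs.

The complexity of a single shock is well understood. Exact clearing is $\mathrm{FIXP}$-complete~\cite{IKV22}, and $\eps$-approximate clearing is \PPAD-complete for a small constant $\eps$~\cite{SSB19}. Explicit constants were first obtained for two notions of approximation. In the notion (I) of Ioannidis, de Keijzer and Ventre~\cite{IKV23}, a bank must pay in full if it is \emph{funded}, meaning that its external assets exceed all it could owe. They proved hardness up to $\eps\approx0.048$. In the notion (D) of Dohn, Hansen and Klinkby~\cite{DHK}, a bank must pay in full if its realized assets are at least $1+\eps$ times its realized liabilities. They proved hardness up to $\eps\approx0.101$. \v{C}ert\'ik~\cite{Cer} has since found the boundary between \PPAD-completeness and polynomial time. It is $0.2712\ldots$ for (I), $0.1607\ldots$ for (I) with funded CDS writers, and $1$ for (D). As for selection, Dohn et al.~\cite{DHK} proved that it is \ExistR-complete to decide whether some exact clearing vector keeps a given bank solvent. Approximate versions of such questions are $\mathrm{NP}$-hard~\cite{SSB19}.

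We show that the hardness of selection goes all the way to undecidability once the selection must be continuous in the shock. Two shocked banks suffice, and we find the exact point at which approximation removes the difficulty. For (I) there is a constant $\theta\approx0.2834$ such that the existence of a continuous $\eps$-approximate clearing rule is undecidable for every fixed rational $\eps<\theta$, while such a rule always exists for $\eps>\theta$. With funded CDS writers the threshold is $3-2\sqrt2\approx0.1716$.

These two constants are the known guarantees of an interval algorithm for a single shock, which \v{C}ert\'ik~\cite{Cer} presents and then surpasses. Our positive result is a small modification of that algorithm. The new part is the matching lower bound, which implies, without any complexity assumption, that no method with continuous output can have a better guarantee. At $\eps=0.28$, for example, every single shock can be cleared in polynomial time. Yet some networks have no continuous rule, and no algorithm can recognize them.

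For (D) we prove undecidability for every fixed rational $\eps<1$, and with a gap. No algorithm distinguishes networks that have an \emph{exact} continuous rule from networks in which, under every $\eps$-approximate rule, an arbitrarily small change of the shock takes some bank from full recovery to recovery at most $\eps$. Even when an exact continuous rule exists, the change needed for such a collapse has no positive lower bound computable from the size of the network. The number of shocked banks is optimal here: with one shocked bank and $0<\eps<1$ the gap problem is \PSPACE-complete.

Our source of undecidability is the contractibility of loops. Gafni and Koutsoupias~\cite{GK} and Herlihy and Rajsbaum~\cite{HR} used it in a similar way for distributed tasks. One-parameter families of equilibria were linked to \PSPACE\ by Goldberg, Papadimitriou and Savani~\cite{GPS}. The obstacle in our setting is that every shock has a clearing vector, so a network cannot reject a bad choice at the shock where it is made. We let one bad choice trigger an \emph{alarm}, which continuity spreads to all shocks. The alarm then activates a \emph{switch}, a gadget that has no continuous rule. For (I), the thresholds are determined by the switch alone. For (D), we build on the asymmetric decoding and the gadgets of Dohn et al.~\cite{DHK}, which simulate the \textsc{Pure-Circuit} gates of Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM}.

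\section{Preliminaries}

We write $z^+=\max(0,z)$, and $z=z'\pm\eps$ for $|z-z'|\le\eps$. Distances are measured in the maximum norm.

\subsection{Financial Networks}

\paragraph{Banks and Contracts}
We use the model of~\cite{SSB20} without default costs. There is a finite set $N$ of banks, and bank $i$ has external assets $e_i\ge0$. A debt contract with writer $i$ and holder $j$ has a notional $c_{i,j}\ge0$. A CDS with writer $i$, holder $j$ and reference $k$ has a notional $c_{i,j}^k\ge0$. The banks named in a contract are distinct. Inputs to algorithms are rational numbers in binary.

Let $\bar l_i$ be the sum of the notionals of all contracts written by $i$. Bank $i$ is \emph{funded} if $e_i>\bar l_i$. A network is \emph{non-degenerate} if each bank has positive external assets or writes a debt contract of positive notional.

\paragraph{Clearing Vectors}
Given recovery rates $r\in[0,1]^N$, we call $x_i=1-r_i$ the \emph{loss} of bank $i$. Liabilities and assets are
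\[
l_{i,j}(r)=c_{i,j}+\sum_k c_{i,j}^kx_k,\qquad
l_i(r)=\sum_j l_{i,j}(r),\qquad
a_i(r)=e_i+\sum_j r_j\,l_{j,i}(r).
\]
Put $R(a,l)=a/\max(a,l)$ and $f(r)_i=R(a_i(r),l_i(r))$. In a non-degenerate network $f$ is well defined and continuous. Its fixed points are the \emph{clearing vectors}.

\begin{definition}[Approximate solutions]
Suppose that $\|f(r)-r\|\le\eps$. Then $r$ is an \emph{\Ie-solution}~\cite{IKV23} if $r_i=1$ for every funded bank $i$. It is a \emph{\De-solution}~\cite{DHK} if $r_i=1$ for every bank $i$ with $a_i(r)\ge(1+\eps)l_i(r)$.
\end{definition}

The letters I and D follow~\cite{Cer}. A clearing vector is a solution of both types.

\subsection{Clearing Rules}

\begin{definition}[Stress test]
A \emph{stress test} is a network with some designated \emph{shocked} banks, each of which has a closed bounded interval of possible external assets. The product of these intervals is denoted by $\Sigma$, and its points are called \emph{shocks}. The network must be non-degenerate at every shock. The stress test has \emph{funded writers} if every CDS writer is funded at every shock.
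\end{definition}

\begin{definition}[Clearing rule]
An \emph{exact rule} assigns to every $\sigma\in\Sigma$ a clearing vector $r(\sigma)$ of the network in which the shocked banks have external assets $\sigma$. An \emph{\Ie-rule} or a \emph{\De-rule} assigns a solution of the corresponding type.
\end{definition}

\subsection{Computation by Financial Networks}
\label{sec:gadgets}

In all constructions $0<\eps<1$. As in~\cite{SSB19,DHK} we use a source $s$ and a sink $t$. The source has external assets $1+2\bar l_s$. The sink has external assets $1$ and writes no contracts. Thus $r_s=r_t=1$ in solutions of either type.

\paragraph{Basic Banks}
The notation $v:=\bank{\sum_u c_ux_u}$ introduces a \emph{basic bank} $v$. It has no external assets, owes $1$ to $t$, and for each $u$ holds a CDS of notional $c_u$ written by $s$ with reference $u$. Hence $a_v=\sum_uc_ux_u$, and the condition at $v$ in an \Ie-solution is
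\begin{equation}
x_v=(1-a_v)^+\pm\eps .\label{eq:basic}
\end{equation}
A \De-solution must also have $x_v=0$ when $a_v\ge1+\eps$. We say that $v$ is \emph{evaluated exactly} if $x_v=(1-a_v)^+$.

\paragraph{Free Banks}
A \emph{free bank} $y$ comes with a partner $y'$, where $y:=\bank{x_{y'}}$ and $y':=\bank{x_y}$. For any $x_y\in[0,1]$, the choice $x_{y'}=1-x_y$ evaluates both exactly. This pair plays the role of the input gadget of~\cite{DHK}.

\paragraph{Two Shocked Banks}
Except in Section~\ref{sec:one}, our constructions shock two banks $u_0$ and $u_1$. Bank $u_i$ has external assets $\sigma_i\in[0,2]$, owes $1$ to $t$, and holds no contracts. Solutions of either type satisfy
\begin{equation}
\sigma_i=0\implies x_{u_i}\ge1-\eps,\qquad\qquad \sigma_i=2\implies x_{u_i}=0.\label{eq:ends}
\end{equation}
We write $p=(p_0,p_1)=(x_{u_0},x_{u_1})$, and divide the boundary of $\Sigma=[0,2]^2$ into three \emph{sides}
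\[
F_0=\{\sigma_0=2\},\qquad F_1=\{\sigma_1=2\},\qquad F_2=\{\sigma_0=0\text{ or }\sigma_1=0\}.
\]

\section{The Threshold for Undecidability}
\label{sec:threshold}

For $\eps,L\in(0,1)$ define
\[
G_\eps(L)=\eps+\frac{L}{1-\eps}\Big(\frac{\eps}{1-L}\Big)^2,\qquad\qquad G^\circ_\eps(L)=\eps+\frac{\eps}{1-L}.
\]
These functions describe how a bit degrades when it is stored as a recovery rate that is either at least $1-\eps$ or at most $L$. Between the two cases, a recovery rate shrinks by the factor $L/(1-\eps)$ and a loss by the factor $\eps/(1-L)$. The ratio of a bank's assets to its liabilities can combine one factor of the first kind with two of the second. With funded writers only one factor is available. Let
\[
\theta=\sup\{\eps\in(0,1): G_\eps(L)<L\text{ for some }L\in(0,1)\}.
\]
At $\eps=\theta$ the graph of $G_\eps$ is tangent to the diagonal. This gives $\theta=2L^2/(1+L)\approx0.2834$, where $L\approx0.4539$ solves $4L^4=(1-L)^4(1+2L)$. The proofs use only the definition of $\theta$. Note that $G_\eps(L)$ is strictly increasing in $\eps$, and that $G_\eps(L)<L$ forces $\eps<L<1-\eps$. In particular $\theta\le1/2$.

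The inequality $G^\circ_\eps(L)<L$ says that $\eps<(L-\eps)(1-L)$. It has a solution exactly when $4\eps<(1-\eps)^2$, that is, when $\eps<3-2\sqrt2$.

\begin{theorem}
\label{thm:threshold}
Fix a rational $\eps>0$.
\begin{enumerate}
\item If $\eps<\theta$, it is undecidable whether a stress test with two shocked banks has a continuous \Ie-rule. If $\eps>\theta$, every stress test has one, whatever the number of shocked banks.
\item For stress tests with funded writers, the same holds with $3-2\sqrt2$ in place of $\theta$.
\end{enumerate}
\end{theorem}

The existence statements are proved in Appendix~\ref{app:existence}. They remain true if the requirement on funded banks is dropped from the definition of a solution. Our lower bounds do use that requirement, both for the source and in~\eqref{eq:ends}, and we leave open what the thresholds are without it.

\subsection{Fillings}

Let $\varphi$ be a CNF formula in variables $y_0,\dots,y_m$. Let $X_\varphi$ be the closed set of points $y\in[0,1]^{m+1}$ such that every clause contains a positive literal whose coordinate is $1$ or a negative literal whose coordinate is $0$.

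\begin{definition}[Filling]
A \emph{filling} of $\varphi$ is a continuous map $Y\colon\Sigma\to X_\varphi$ such that, for each side $F_j$, the coordinate $Y_j$ equals $1$ on $F_j$.
\end{definition}

Let $K$ be a simplicial complex of dimension at most $2$ on the vertices $0,\dots,m$ that contains the edges $01$, $12$ and $20$. Let $\gamma$ be the loop formed by these edges. The formula $\varphi_K$ has the clause $y_0\vee\dots\vee y_m$, and a clause $\bigvee_{i\in U}\neg y_i$ for every nonempty set $U$ of at most four vertices that is not a face of $K$.

\begin{lemma}
\label{lem:filling}
The set of complexes $K$ for which $\varphi_K$ has a filling is recursively enumerable and undecidable. Suppose that $\varphi_K$ has a filling, and let $S_0,S_1,S_2$ be closed subsets of a square $Z$ with no point common to all three. Then there is a continuous $Y\colon Z\to X_{\varphi_K}$ with $Y_j=1$ on $S_j$ for $j=0,1,2$.
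\end{lemma}

\begin{proof}
Novikov~\cite{Nov} and Boone~\cite{Boo} constructed a finitely presented group with undecidable word problem. It is a standard consequence that contractibility of $\gamma$ in $K$ is undecidable: triangulate the presentation complex, represent a word by an edge loop, and attach a triangulated annulus joining that loop to a new cycle of length three. Contractibility is recursively enumerable, since edge-path homotopies can be enumerated. We show that it is equivalent to the existence of a filling.

The set $X=X_{\varphi_K}$ consists of the vectors whose largest coordinate is $1$ and whose support is a face of $K$. Rescaling identifies $X$ with the geometric realization of $K$. The loop $\gamma$ becomes the circle
\[
\Gamma=\{(y_0,y_1,y_2,0,\dots,0):\max(y_0,y_1,y_2)=1,\ \min(y_0,y_1,y_2)=0\}.
\]
Given $S_0,S_1,S_2$, put $\lambda_j(z)=(1-\dist(z,S_j)/\delta)^+$, with $\lambda_j=0$ if $S_j$ is empty. By compactness, for small $\delta>0$ these three functions are nowhere all positive. So $\lambda=(\lambda_0,\lambda_1,\lambda_2,0,\dots,0)$ maps $S=S_0\cup S_1\cup S_2$ into $\Gamma$, and $\lambda_j=1$ on $S_j$.

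Suppose that $\gamma$ is contractible. View $\Gamma$ as the boundary of a disc. The inclusion of $\Gamma$ extends to a map from the disc to $X$. By Tietze's theorem, $\lambda|_S$ extends to a map from $Z$ to the disc. The composition is the required map $Y$. Taking $Z=\Sigma$ and $S_j=F_j$ gives a filling.

Conversely, let $Y$ be a filling. Take $S_j=F_j$, and take $\delta<1$ so small that $Y_j>0$ wherever $\lambda_j>0$. On $\partial\Sigma$ the support of $\lambda$ lies in that of $Y$. Hence the straight-line homotopy between them, rescaled to have largest coordinate $1$, stays in $X$. Since $Y$ is defined on all of $\Sigma$, the loop $\lambda|_{\partial\Sigma}$ is contractible in $X$. This loop goes once around $\Gamma$, so $\gamma$ is contractible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Here we prove the two undecidability statements, so $0<\eps<1/2$. We first construct stress tests that have no continuous rule, even when their banks receive small subsidies. We then make larger subsidies available exactly when a given formula has a filling.

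\paragraph{Switch gadgets}
A \emph{switch} is a stress test consisting of $s,t,u_0,u_1$ as in Section~\ref{sec:gadgets} and a set $\mathcal B$ of further banks without external assets. A \emph{$w$-subsidized rule} is a continuous map $r\colon\Sigma\to[0,1]^N$ together with continuous functions $w_b\colon\Sigma\to[0,w]$ for $b\in\mathcal B$, such that $r(\sigma)$ is an \Ie-solution when $w_b(\sigma)$ is added to the incoming payments of each $b$. The switch is \emph{blocking} if for some $w>0$ it has no $w$-subsidized rule.

\begin{lemma}
\label{lem:fundedswitch}
If $\eps<3-2\sqrt2$, there is a blocking switch in which only $s$ writes CDSs.
\end{lemma}

\begin{proof}
Let $L=(1+\eps)/2$. Then $G^\circ_\eps(L)<L<1-\eps$. Choose $w>0$ such that $L'=G^\circ_\eps(L)+w$ is less than $L$. The switch has the two banks
\[
b_i:=\bank{x_{b_{1-i}}/(1-L)+2x_{u_i}},\qquad i=0,1.
\]
Consider a $w$-subsidized rule on the side $F_1$, where $x_{u_1}=0$. If $r_{b_1}<L$ or $\sigma_0=0$, then $a_{b_0}\ge1$. It follows that $x_{b_0}\le\eps$, and hence $r_{b_1}\le L'$. Thus the subset of $F_1$ on which $r_{b_1}<L$ is both open and closed, and it contains $(0,2)$. It is therefore all of $F_1$. At $(2,2)$ we get $r_{b_1}<L$ and $r_{b_0}\ge1-\eps$. The same argument on $F_0$ gives $r_{b_0}<L$ at $(2,2)$, a contradiction.
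\end{proof}

To reach $\theta$, each bank must be paid by a writer whose own recovery rate carries the bit. That payment must also be a negligible part of the writer's liabilities. We therefore replace each of $b_0$ and $b_1$ by a chain of banks of rapidly decreasing size.

\begin{lemma}
\label{lem:generalswitch}
If $\eps<\theta$, there is a blocking switch.
\end{lemma}

\begin{proof}
Choose rationals $\hat\eps\in(\eps,\theta)$ and $L\in(0,1)$ with $G_{\hat\eps}(L)<L$, and put
\[
H=1-\hat\eps,\qquad q=\frac{\hat\eps}{1-L},\qquad C=\frac qH,\qquad \delta=\frac{\hat\eps-\eps}{C+2}.
\]
Then $L<H$ and $\hat\eps+CqL<L$, so $Cq<1$. The sequence given by $L_0=1$ and $L_k=\hat\eps+CqL_{k-1}$ converges to $\hat\eps/(1-Cq)<L$. Fix $T\ge2$ with $L_{T-1},L_T<L$.

The switch has banks $b_{i,k}$ for $i\in\{0,1\}$ and $1\le k\le T$, and we write $b_{i,0}=s$. For $b=b_{i,k}$, let $b^*=b_{i,T}$ if $k<T$ and $b^*=b_{i,T-1}$ if $k=T$. Bank $b$ holds two CDSs:
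\begin{itemize}
\item one written by $b_{i,k-1}$, with reference $b_{1-i,T}$ and notional $C\delta^k$;
\item one written by $s$, with reference $u_i$ and notional $4\delta^k$.
\end{itemize}
It writes three contracts to $t$: a debt of $\delta^{k+1}$, a CDS with reference $b^*$ and notional $\delta^k$, and a CDS with reference $u_{1-i}$ and notional $4\delta^k$. Measured in units of $\delta^k$, its subsidized assets and its liabilities are
\[
\tilde a_b=C\,r_{b_{i,k-1}}\,x_{b_{1-i,T}}+4x_{u_i}+\delta^{-k}w_b,\qquad\quad
\tilde l_b=x_{b^*}+4x_{u_{1-i}}+\xi_b .
\]
The term $\xi_b\in[\delta,(C+1)\delta]$ accounts for the debt and for the CDS written to the next bank of the chain.

Let $w=\delta^T(1-L)(\hat\eps-\eps)$, and consider a $w$-subsidized rule on $F_1$, where $x_{u_1}=0$. We compare the two conditions
\begin{align}
x_{b_{0,k}}&<\eps+\delta\quad\text{and}\quad r_{b_{1,k}}<L&&\text{for }k\in\{T-1,T\},\label{eq:open}\\
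x_{b_{0,k}}&\le\eps\quad\text{and}\quad r_{b_{1,k}}\le L_k&&\text{for }0\le k\le T.\label{eq:closed}
\end{align}
Clearly \eqref{eq:closed} implies \eqref{eq:open}. We claim that \eqref{eq:closed} holds at every point of $F_1$ where $\sigma_0=0$ or \eqref{eq:open} holds. We treat each chain by induction on $k$. The case $k=0$ is immediate.

Let $b=b_{0,k}$. If $\sigma_0=0$, then $\tilde a_b\ge4(1-\eps)>2>\tilde l_b$. If \eqref{eq:open} holds, then $r_{b_{0,k-1}}\ge1-\eps\ge H$ gives
\[
\tilde a_b\ge CH(1-L)=\hat\eps=\eps+(C+2)\delta\ge\tilde l_b .
\]
In both cases $x_b\le\eps$.

Now let $b=b_{1,k}$. In both cases $\tilde l_b\ge1-L$, because $4x_{u_0}>2$ or $x_{b^*}>1-L$. We have just shown that $x_{b_{0,T}}\le\eps\le\hat\eps$. Therefore
\[
r_b\le\eps+\frac{CL_{k-1}\hat\eps+(1-L)(\hat\eps-\eps)}{1-L}=\hat\eps+CqL_{k-1}=L_k .
\]
This proves the claim.

So \eqref{eq:open} and \eqref{eq:closed} define the same subset of $F_1$. It is open, closed and contains $(0,2)$, hence it contains $(2,2)$. At that shock $r_{b_{1,T}}<L$. The symmetric argument on $F_0$ gives $r_{b_{1,T}}\ge1-\eps>L$ at the same shock, a contradiction.
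\end{proof}

\paragraph{Sensor gadgets}
For $\eps$ close to the thresholds, a single shock can be cleared in polynomial time~\cite{Cer}, so we cannot expect to simulate \textsc{Pure-Circuit}. A one-sided test will be enough. A violation must be noticed in every solution, but a false report only has to be avoidable in a solution of our choosing.

Let $P$ and $Q$ be conditions on the losses of some input banks. A \emph{$(P,Q)$-sensor} is an acyclic gadget of basic banks with an output bank $d$ and a rational $\eta>0$ such that:
\begin{itemize}
\item[(S1)] If its banks satisfy \eqref{eq:basic} and $P$ holds, then $x_d\ge\eta$.
\item[(S2)] Its banks can be assigned losses that depend continuously on the input losses, always satisfy \eqref{eq:basic}, and have $x_d=0$ whenever $Q$ holds.
\end{itemize}

\begin{lemma}
\label{lem:sensor}
Let $z$ be a sum of input losses and let $0\le\alpha<\beta$ be rational. One can construct sensors for \textup{(a)} $(z\le\alpha,\ z\ge\beta)$ and \textup{(b)} $(z\ge\beta,\ z\le\alpha)$. From sensors for $(P_1,Q_1)$ and $(P_2,Q_2)$ one can construct sensors for \textup{(c)} $(P_1\vee P_2,\ Q_1\wedge Q_2)$ and \textup{(d)} $(P_1\wedge P_2,\ Q_1\vee Q_2)$.
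\end{lemma}

\begin{proof}
(a) Let $d:=\bank{(1-\eps)z/\beta}$. If $z\le\alpha$, then $x_d\ge(1-\eps)(1-\alpha/\beta)>0$. For (S2) assign $x_d=(1-\eps-a_d)^+$.

(b) Let $v:=\bank{z/\beta}$. If $z\ge\beta$, then $x_v\le\eps$. For (S2) assign $x_v=\min(1,(1-a_v)^++\eps)$. When $z\le\alpha$ this is at least $\beta'=\min(1,1-\alpha/\beta+\eps)>\eps$. Append a sensor for $(x_v\le\eps,\ x_v\ge\beta')$.

(c) Let the given sensors have outputs $d_1,d_2$ and constants $\eta_1,\eta_2$. Append a sensor for $(x_{d_1}+x_{d_2}\ge\min(\eta_1,\eta_2),\ x_{d_1}+x_{d_2}\le0)$.

(d) Let $v_i:=\bank{x_{d_i}/\eta_i}$, evaluated exactly in (S2). Then $P_i$ forces $x_{v_i}\le\eps$, while $Q_i$ gives $x_{v_i}=1$ in our assignment. Since $2\eps<1$, we can append a sensor for $(x_{v_1}+x_{v_2}\le2\eps,\ x_{v_1}+x_{v_2}\ge1)$.
\end{proof}

Given $\varphi=\varphi_K$, create free banks $y_0,\dots,y_m$, and write $x_y$ for the vector of their losses. We use the following sensors.
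\[
\begin{array}{l|ll}
 & P & Q\\ \hline
\text{literal }y_i & x_{y_i}\le2/3 & x_{y_i}\ge1\\
\text{literal }\neg y_i & x_{y_i}\ge1/3 & x_{y_i}\le0\\
\text{side }F_j,\ j=0,1 & p_j\le0 & p_j\ge1/8\\
\text{side }F_2 & p_0+p_1\ge1/2\quad & p_0+p_1\le1/3
\end{array}
\]
For each clause, combine the sensors of its literals by (d). For each $j$, combine the sensors of the side $F_j$ and the literal $y_j$ by (d). Combine all the results by (c) into one sensor, with output $d$ and constant $\eta$. We may assume that $\eta<1-2\eps$.

In $[0,1]^2$ let $S_j=\{p_j\le1/8\}$ for $j=0,1$ and $S_2=\{p_0+p_1\ge1/3\}$. No point lies in all three sets. The combined sensor has the following two properties.
\begin{itemize}
\item[(C1)] If $x_y\in X_\varphi$, and $x_{y_j}=1$ for each $j$ with $p\in S_j$, then the assignment (S2) has $x_d=0$.
\item[(C2)] If a continuous \Ie-rule has $x_d<\eta$ at every shock, then $\varphi$ has a filling.
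\end{itemize}
For (C1), note that the condition $Q$ of side $F_j$ holds outside $S_j$. For (C2), property (S1) shows that at every shock each clause has a literal $y_i$ with $x_{y_i}>2/3$ or a literal $\neg y_i$ with $x_{y_i}<1/3$. Together with \eqref{eq:ends}, it also shows that $x_{y_j}>2/3$ on $F_j$. Thus $Y_i=\min(1,(3x_{y_i}-1)^+)$ defines a filling.

\paragraph{Alarm gadget}
Add the banks $h':=\bank{(x_d+x_h)/\eta}$ and $h:=\bank{x_{h'}}$. If $x_d=0$, then $x_h=0$ and $x_{h'}=1$ evaluate both exactly.

If $x_d\ge\eta$ or $x_h\ge\eta$, then $x_{h'}\le\eps$ and so $x_h\ge1-2\eps$. In particular $x_h$ never lies in $[\eta,1-2\eps)$. Since $\Sigma$ is connected, a continuous rule that has $x_d\ge\eta$ at one shock has $x_h\ge\eta$ at all shocks.

\paragraph{Completing the Reduction}
Fix a blocking switch from Lemma~\ref{lem:generalswitch} for part~1 of the theorem, or from Lemma~\ref{lem:fundedswitch} for part~2. Let $w^*$ be the infimum of the $w$ for which it has a $w$-subsidized rule. Then $w^*>0$. Also $w^*<\infty$, since we may take $r_{u_i}=\min(1,\sigma_i)$, and $w_b=\bar l_b$ and $r_b=1$ for all $b\in\mathcal B$. Fix a rational $W$ with
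\[
\eps W<w^*<W.
\]
The switch and $W$ depend only on $\eps$. They are constants of the reduction, which therefore need not compute $w^*$.

Given $K$, add to the switch the free banks, the sensor and the alarm for $\varphi_K$. For each $b\in\mathcal B$ add a free bank $z_b$ and a bank $v_b:=\bank{x_h/\eta+x_{z_b}}$. Let $b$ hold a CDS of notional $W$ written by $s$ with reference $v_b$, so that $b$ receives the subsidy $Wx_{v_b}$. Raise the external assets of $s$ accordingly. All new CDSs are written by $s$, so in part~2 the writers are funded.

Suppose that $\varphi_K$ has a filling. Lemma~\ref{lem:filling} gives a continuous $Y\colon[0,1]^2\to X_{\varphi_K}$ with $Y_j=1$ on $S_j$. Start from a $W$-subsidized rule for the switch, and set $x_y=Y(p(\sigma))$. Use the assignment (S2) on the sensor, so that $x_d=0$ by (C1). Finally set $x_h=0$, $x_{h'}=1$, $x_{v_b}=w_b(\sigma)/W$ and $x_{z_b}=1-x_{v_b}$, and give the partners of free banks the complementary losses. This is a continuous \Ie-rule.

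Suppose that $\varphi_K$ has no filling, but a continuous \Ie-rule exists. By (C2) it has $x_d\ge\eta$ at some shock, and hence $x_h\ge\eta$ at all shocks. Then $x_{v_b}\le\eps$ at all shocks, for every $b\in\mathcal B$. The rule thus restricts to an $\eps W$-subsidized rule for the switch, contradicting $\eps W<w^*$. Undecidability now follows from Lemma~\ref{lem:filling}.

\section{Hardness of Avoiding Large Jumps}

We turn to the notion of Dohn et al.~\cite{DHK}. For $\eps\ge1$ the all-ones vector is a constant \De-rule, so let $0<\eps<1$. In this range we prove hardness even when continuity is replaced by a much weaker demand.

\begin{definition}[Separation]
The \emph{separation} of a \De-rule is the infimum of $\|\sigma-\sigma'\|$ over all pairs of shocks such that some bank $i$ has $r_i(\sigma)=1$ and $r_i(\sigma')\le\eps$. The rule has a \emph{cliff} if its separation is $0$.
\end{definition}

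A continuous rule is uniformly continuous and so has no cliff. Let \GapRule\ be the promise problem of distinguishing stress tests that have a continuous exact rule from stress tests in which every \De-rule has a cliff.

\begin{theorem}
\label{thm:gap}
For every fixed rational $\eps\in(0,1)$, the problem \GapRule\ is undecidable. This holds with two shocked banks and a single CDS writer, which is funded.
\end{theorem}

In particular, it is undecidable whether a continuous exact rule exists, and whether a continuous \De-rule exists. The theorem also gives networks that can be cleared continuously, but only by extremely sensitive rules.

\begin{corollary}
\label{cor:sensitive}
Fix a rational $\eps\in(0,1)$ and a computable function $\Phi$ on the positive integers with positive integer values. There is a stress test with two shocked banks, of some encoding length $n$, that has a continuous exact rule, but in which every \De-rule has separation less than $1/\Phi(n)$.
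\end{corollary}

One shocked bank is not enough for Theorem~\ref{thm:gap}.

\begin{theorem}
\label{thm:one}
For every fixed rational $\eps\in(0,1)$, the problem \GapRule\ is \PSPACE-complete for stress tests with one shocked bank and arbitrary CDS writers.
\end{theorem}

\subsection{Checking Formulas in Financial Networks}
\label{sec:check}

We decode losses asymmetrically. The \emph{value} $[v]$ of a bank $v$ is $0$ if $x_v=0$, is $1$ if $x_v\ge1-\eps$, and is $\bot$ otherwise. A bank with value $0$ or $1$ is \emph{pure}. The following observation takes the place of continuity.
\begin{quote}
$(*)$\quad Under a rule without a cliff, a bank that is pure throughout a convex set of shocks has constant value on that set.
\end{quote}
The properties of the gadgets below hold whenever their own banks satisfy the conditions of a \De-solution. In particular they hold under exact evaluation.

\paragraph{Boolean gadgets}
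The bank $\NOR(v_1,\dots,v_n):=\bank{\frac{2}{1-\eps}\sum_ix_{v_i}}$ has value $0$ if some input has value $1$, and value $1$ if all inputs have value $0$. Composing such banks gives $\NOT$, $\ORg$ and $\ANDg$. The output of each has the correct Boolean value whenever its pure inputs determine that value.

\paragraph{Threshold gadgets}
These are a variant of the \textsf{PURIFY} gadget of~\cite{IKV23,DHK}. For $n\ge1$ let $\tau_n=(1-\eps)\big(\frac{1-\eps}4\big)^{n-1}$. For a bank $v$, define $v^{(n)}$ through an auxiliary bank $v'$ by
\[
v':=\bank{2x_v/\tau_n},\qquad v^{(n)}:=\bank{4x_{v'}/(1-\eps)}.
\]
If $x_v\ge\tau_n$, then $x_{v'}=0$ and $[v^{(n)}]=1$. If $x_v\le\tau_{n+1}$, then $a_{v'}\le(1-\eps)/2$, so $x_{v'}\ge(1-\eps)/2$ and $[v^{(n)}]=0$. Consequently every $v^{(n)}$ copies the value of $v$ when $v$ is pure, and in all cases
\begin{equation}
[v^{(n)}]=0\quad\text{or}\quad[v^{(n+1)}]=1.\label{eq:purify}
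\end{equation}

\paragraph{Checker and alarm}
Let $p$ be the vector of losses of the shocked banks. Suppose that for each side $F_j$ we have a set $S_j$, and a bank $E_j$ computed from the shocked banks by the gadgets above, such that
\begin{equation}
\sigma\in F_j\implies[E_j]=1,\qquad\qquad p\notin S_j\implies[E_j]=0.\label{eq:sides}
\end{equation}
Given a CNF formula $\varphi$, create free banks $y_0,\dots,y_m$. Put $\fail(y_i)=\NOT(y_i^{(1)})$ and $\fail(\neg y_i)=y_i^{(3)}$. For each clause form the $\ANDg$ of $\fail(\ell)$ over its literals $\ell$. For each side $F_j$ form $\ANDg(E_j,\fail(y_j))$. Let $d$ be the $\ORg$ of all these banks. The alarm is the cyclic gadget $h:=\ORg(d,h^{(2)})$.

\begin{lemma}
\label{lem:check}
\begin{enumerate}
\item[\textup{(a)}] Suppose that $x_y\in X_\varphi$, and that $x_{y_j}=1$ for each $j$ with $p\in S_j$. Set $x_h=0$ and evaluate the other gate banks exactly. Then $h$ is evaluated exactly too, and $[h^{(1)}]=0$.
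\item[\textup{(b)}] Consider a \De-rule with separation at least $\Delta>0$. Then $\varphi$ has a $(1/\Delta)$-Lipschitz filling, or $[h^{(1)}]=1$ at every shock.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $\ANDg$ has an input of value $0$, so $[d]=0$. Also $[h^{(1)}]=[h^{(2)}]=0$. Hence the $\ORg$ that defines $h$ evaluates to loss $0$.

(b) If $[h^{(1)}]\ne0$, then $[h^{(2)}]=1$ by \eqref{eq:purify}, so $[h]=1$ and $[h^{(1)}]=1$. Thus $h^{(1)}$ is always pure, and by $(*)$ its value is constant. If $[d]=1$ at some shock, that constant is $1$.

Assume instead that $[d]\ne1$ at every shock. Then at every shock each clause has a literal $\ell$ with $[\fail(\ell)]\ne1$, and $[\fail(y_j)]\ne1$ on $F_j$. By \eqref{eq:purify},
\[
[\fail(y_i)]\ne1\implies[y_i^{(2)}]=1,\qquad\quad[\fail(\neg y_i)]\ne1\implies[y_i^{(2)}]=0.
\]
Let $Z_i$ be the set of shocks with $[y_i^{(2)}]=0$. Put $Y_i(\sigma)=\min(1,\dist(\sigma,Z_i)/\Delta)$, with $Y_i=1$ if $Z_i$ is empty. This function is $(1/\Delta)$-Lipschitz, and it equals $[y_i^{(2)}]$ wherever that bank is pure. So $Y$ is a filling.
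\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Given $K$, apply Section~\ref{sec:check} to $\varphi_K$ with
\begin{align*}
E_j&=\NOT(u_j^{(3)}), & S_j&=\{p_j\le\tau_3\}\qquad(j=0,1),\\
E_2&=\ORg(u_0^{(1)},u_1^{(1)}), & S_2&=\{\max(p_0,p_1)\ge\tau_2\}.
\end{align*}
Condition \eqref{eq:sides} follows from \eqref{eq:ends} and the properties of the threshold gadgets. Since $\tau_3<\tau_2$, no point lies in all three sets. Add the two banks
\[
b_i:=\NOR\big(\ANDg(u_i,h^{(1)}),\ b_{1-i}^{(2)}\big),\qquad i=0,1.
\]
Only $s$ writes CDSs in this network.

Suppose that $\varphi_K$ has a filling, and take $Y$ from Lemma~\ref{lem:filling} for the sets $S_j$. Set $p_i=(1-\sigma_i)^+$, $x_y=Y(p)$, $x_h=0$, $x_{b_0}=0$ and $x_{b_1}=1$. The remaining basic banks depend acyclically on these, and we evaluate them exactly. All losses are then continuous in $\sigma$. By Lemma~\ref{lem:check}(a), $h$ is evaluated exactly and both banks $\ANDg(u_i,h^{(1)})$ have value $0$. Since $[b_1^{(2)}]=1$ and $[b_0^{(2)}]=0$, the banks $b_0$ and $b_1$ are evaluated exactly as well. We have a continuous exact rule.

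For the other direction we show:
\begin{quote}
$(**)$\quad If some \De-rule has separation at least $\Delta>0$, then $\varphi_K$ has a $(1/\Delta)$-Lipschitz filling.
\end{quote}
By Lemma~\ref{lem:check}(b), it suffices to rule out that $[h^{(1)}]=1$ at every shock. Assume this holds. On $F_1$ we have $[u_1]=0$, and therefore
\[
[b_1^{(1)}]\ne0\implies[b_1^{(2)}]=1\implies[b_0]=0\implies[b_1]=1\implies[b_1^{(1)}]=1.
\]
So $b_1^{(1)}$ is pure on $F_1$, and by $(*)$ its value is constant there. At $(0,2)$ we have $[u_0]=1$ and hence $[b_0]=0$, so the constant is $1$. It follows that $[b_0]=0$ and $[b_1]=1$ at $(2,2)$. The symmetric argument on $F_0$ gives the opposite values, a contradiction.

By $(**)$, if $\varphi_K$ has no filling then every \De-rule has a cliff. Lemma~\ref{lem:filling} completes the proof.

\medskip
Each single shock of these networks is easy to clear. Since $p$ lies in at most two of the sets $S_j$, the indicator vector of a suitable edge of $\gamma$ meets the hypothesis of Lemma~\ref{lem:check}(a), and it extends as above to a clearing vector in which $h$ is solvent. So for the bank $h$, the problem \textsc{CDS-CanSurvive} of~\cite{DHK} has the answer yes at every shock. The difficulty lies entirely in fitting the clearing vectors together.

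\subsection{Proof of Corollary~\ref{cor:sensitive}}

We turn undecidability into a growth bound, as Nabutovsky~\cite{Nab} did in geometry. Suppose that the corollary fails for $\Phi$. Given $K$, let $n$ be the encoding length of the stress test above. By $(**)$, if $\varphi_K$ has a filling then it has a $\Phi(n)$-Lipschitz filling.

For $k=1,2,\dots$, test whether there is a $\Phi(n)$-Lipschitz map from the grid $\Sigma\cap2^{-k}\mathbb Z^2$ to $X_{\varphi_K}$ that satisfies the conditions on the sides. Each test is a Boolean combination of linear inequalities, so it is decidable. If some test fails, there is no filling. If all succeed, a diagonal subsequence converges on all dyadic points. Its limit is Lipschitz, and it extends to a filling because $X_{\varphi_K}$ is closed. Thus the complexes $K$ without a filling are recursively enumerable. So are those with a filling, which contradicts the undecidability in Lemma~\ref{lem:filling}.

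\subsection{Proof of Theorem~\ref{thm:one}}
\label{sec:one}

Membership is proved in Appendix~\ref{app:pspace}. For hardness we use a result of Gopalan, Kolaitis, Maneva and Papadimitriou~\cite{GKMP}. Given a 3-CNF formula $\psi$ and satisfying assignments $\alpha^0,\alpha^1$, it is \PSPACE-complete to decide whether they are \emph{connected}, that is, joined by a sequence of satisfying assignments in which each step flips one variable.

We may assume that $\psi$ has variables $y_2,\dots,y_m$ and that no clause contains complementary literals. Then $X_\psi$ is a union of faces of the cube. Its vertices are the satisfying assignments, and it contains every edge of the cube between two of them. So $\alpha^0$ and $\alpha^1$ are connected exactly when a path in $X_\psi$ joins them. Obtain $\varphi$ from $\psi$ by adding the clause $\neg y_j\vee\ell$ for each $j\in\{0,1\}$ and each literal $\ell$ that is true under $\alpha^j$.

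Let $M=4/(1-\eps)^2$. The shocked bank $u$ has external assets $\sigma\in\Sigma=[0,2+2M]$, and the sides are $F_0=\{2+2M\}$ and $F_1=\{0\}$. Apply Section~\ref{sec:check} to $\varphi$ with $p=x_u$ and
\[
E_0=\NOT(u^{(3)}),\quad S_0=[0,\tau_3],\qquad\quad E_1=u^{(1)},\quad S_1=[\tau_2,1].
\]
Bank $u$ holds no contracts. It owes $1$ to $t$, and it writes to $t$ a CDS of notional $M$ with reference $b:=\ANDg(u^{(3)},h^{(1)})$. Every \De-solution has $[u]=0$ on $F_0$ and $[u]=1$ on $F_1$, so \eqref{eq:sides} holds. The construction takes polynomial time.

Suppose that $\alpha^0$ and $\alpha^1$ are connected. Then $X_\varphi$ contains a path from $(1,0,\alpha^0)$ through $(0,0,\alpha^0)$ and $(0,0,\alpha^1)$ to $(0,1,\alpha^1)$. Parametrize it as $Y\colon[0,1]\to X_\varphi$ so that it is constant on $S_0$ and on $S_1$. Set $p=(1-\sigma)^+$, $x_y=Y(p)$ and $x_h=0$, and evaluate the other basic banks exactly. Lemma~\ref{lem:check}(a) gives $x_b=0$, so $l_u=1$ and this is a continuous exact rule.

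Suppose that they are not connected, and that some \De-rule has no cliff. A filling of $\varphi$ would project to a path between $\alpha^0$ and $\alpha^1$ in $X_\psi$. So Lemma~\ref{lem:check}(b) gives $[h^{(1)}]=1$ at every shock. For $\sigma\le2$,
\[
[u^{(2)}]\ne0\implies[u^{(3)}]=1\implies l_u\ge\tfrac4{1-\eps}\implies x_u\ge\tfrac{1-\eps}2\ge\tau_2\implies[u^{(2)}]=1.
\]
Since $[u]=1$ at $\sigma=0$, observation $(*)$ gives $[u^{(2)}]=1$ on $[0,2]$. Hence $x_u>0$ at $\sigma=2$. For $\sigma\ge2$,
\[
[u^{(4)}]\ne1\implies[u^{(3)}]=0\implies l_u=1\implies x_u=0\implies[u^{(4)}]=0.
\]
Since $[u]=0$ at $\sigma=2+2M$, observation $(*)$ gives $[u^{(4)}]=0$ on $[2,2+2M]$. Hence $x_u=0$ at $\sigma=2$, a contradiction.

\begin{thebibliography}{99}
\small
\bibitem{Boo} W.~W. Boone. The word problem. \emph{Annals of Mathematics}, 70, 1959.

\bibitem{Cer} M.~\v{C}ert\'ik. Sharp approximation thresholds for clearing financial networks with credit default swaps. arXiv:2611.00855, 2026.

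\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022.

\bibitem{DHK} S.~Dohn, K.~A. Hansen, and A.~Klinkby. Improved hardness results for the clearing problem in financial networks with credit default swaps. arXiv:2409.18717, 2024.

\bibitem{EN} L.~Eisenberg and T.~H. Noe. Systemic risk in financial systems. \emph{Management Science}, 47(2), 2001.

\bibitem{GK} E.~Gafni and E.~Koutsoupias. Three-processor tasks are undecidable. \emph{SIAM Journal on Computing}, 28(3), 1999.

\bibitem{GPS} P.~W. Goldberg, C.~H. Papadimitriou, and R.~Savani. The complexity of the homotopy method, equilibrium selection, and Lemke--Howson solutions. \emph{ACM Transactions on Economics and Computation}, 1(2), 2013.

\bibitem{GKMP} P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou. The connectivity of Boolean satisfiability: Computational and structural dichotomies. \emph{SIAM Journal on Computing}, 38(6), 2009.

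\bibitem{HR} M.~Herlihy and S.~Rajsbaum. The decidability of distributed decision tasks. In \emph{STOC}, 1997.

\bibitem{IKV22} S.~D. Ioannidis, B.~de~Keijzer, and C.~Ventre. Strong approximations and irrationality in financial networks with financial derivatives. arXiv:2109.06608, 2021.

\bibitem{IKV23} S.~D. Ioannidis, B.~de~Keijzer, and C.~Ventre. Clearing financial networks with derivatives: From intractability to algorithms. arXiv:2312.05139, 2023.

\bibitem{Nab} A.~Nabutovsky. Non-recursive functions, knots ``with thick ropes,'' and self-clenching ``thick'' hyperspheres. \emph{Communications on Pure and Applied Mathematics}, 48, 1995.

\bibitem{Nov} P.~S. Novikov. On the algorithmic unsolvability of the word problem in group theory. \emph{Trudy Mat. Inst. Steklov}, 44, 1955.

\bibitem{SSB19} S.~Schuldenzucker, S.~Seuken, and S.~Battiston. The computational complexity of financial networks with credit default swaps. arXiv:1710.01578, version of 2019.

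\bibitem{SSB20} S.~Schuldenzucker, S.~Seuken, and S.~Battiston. Default ambiguity: Credit default swaps create new systemic risks in financial networks. \emph{Management Science}, 66(5), 2020.
\end{thebibliography}

\appendix

\section{Continuous Rules Above the Thresholds}
\label{app:existence}

We prove the existence statements of Theorem~\ref{thm:threshold}. The procedure and its ratio analysis are those of the algorithm \textsc{Box} in~\cite[Section~4]{Cer}, which is credited there to earlier work. We change the initial intervals so that nothing jumps when a bank becomes funded, and we write each round as a continuous map.

\paragraph{The procedure}
Each bank has an interval $[\underline r_i,\overline r_i]$, initially $[R(e_i,\bar l_i),1]$. For a funded bank this is $\{1\}$. Let $\underline a_i,\underline l_i$ be the result of replacing every factor $r_j$ or $x_k$ in $a_i,l_i$ by its least value on the current intervals. Define $\overline a_i,\overline l_i^{\,\prime}$ in the same way from the greatest values. Put
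\[
\underline f_i=R(\underline a_i,\overline l_i^{\,\prime}),\qquad\overline f_i=R(\overline a_i,\underline l_i).
\]
These are well defined by non-degeneracy. When the intervals shrink, $\underline f_i$ can only rise and $\overline f_i$ can only fall. We maintain the invariant
\begin{equation}
\underline r_i\le\underline f_i+\eps,\qquad\overline r_i\ge\overline f_i-\eps,\label{eq:invariant}
\end{equation}
which holds initially.

In one round we compute, for all banks simultaneously,
\[
A_i=\min(\overline r_i,\underline f_i+\eps),\qquad B_i=\max(\underline r_i,\overline f_i-\eps),\qquad M_i=(A_i+B_i)/2,
\]
and replace the interval by $[\min(A_i,M_i),\max(B_i,M_i)]$. By \eqref{eq:invariant}, $A_i$ and $B_i$ lie in the old interval. So the intervals are nested, and \eqref{eq:invariant} is preserved. The new interval is a single point unless $A_i<B_i$, and in that case it equals $[A_i,B_i]=[\underline f_i+\eps,\overline f_i-\eps]$.

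After any fixed number of rounds the endpoints are continuous functions of the shock. Once all intervals are points, \eqref{eq:invariant} shows that they form an \Ie-solution. It remains to bound the number of rounds in terms of $\eps$ alone.

\paragraph{Termination}
Suppose that before some round $\underline f_i\ge(L-\eps)\overline f_i$ for all $i$. Initially this holds with $L=\eps$. If $L\ge1-\eps$, then $\overline f_i-\underline f_i\le2\eps$ and the round turns every interval into a point. This settles the case $\eps\ge1/2$.

Otherwise let $\alpha=L/(1-\eps)$ and $\beta=\eps/(1-L)$, both less than $1$. Consider a new interval $[A_i,B_i]$ that is not a point. Its length is at most $1-L-\eps$, and both $A_i$ and $1-B_i$ are at least $\eps$. This gives the first two of the bounds
\[
\frac{A_i}{B_i}\ge\beta,\qquad\frac{1-B_i}{1-A_i}\ge\beta,\qquad
\frac{A_i}{B_i}\ge\frac{(L-\eps)\overline f_i+\eps}{\overline f_i-\eps}\ge\alpha .
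\]
The third holds because the middle fraction decreases in $\overline f_i\le1$. So on the new intervals, including those that are points, the least value of a factor $r_j$ is at least $\max(\alpha,\beta)$ times its greatest value. For a factor $x_k$ the same holds with $\beta$.

In general we obtain $\underline a_i\ge\alpha\beta\,\overline a_i$ and $\underline l_i\ge\beta\,\overline l_i^{\,\prime}$, hence $\underline f_i\ge\alpha\beta^2\overline f_i$. Thus the next round starts with $G_\eps(L)$ in place of $L$. With funded writers, each CDS writer has the interval $\{1\}$ and $\underline f_i=\overline f_i=1$. Every other bank has constant liabilities and $\underline a_i\ge\beta\,\overline a_i$. The next round then starts with $G^\circ_\eps(L)$.

If $\eps>\theta$, then $G_\eps(L)>L$ for all $L\in(0,1)$, by the definition of $\theta$ and strict monotonicity in $\eps$. The difference has a positive minimum on $[\eps,1-\eps]$. So $L$ reaches $1-\eps$ after a number of rounds that depends only on $\eps$. The same argument applies to $G^\circ_\eps$ when $\eps>3-2\sqrt2$.

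\section{\texorpdfstring{\PSPACE}{PSPACE}-membership for One Shocked Bank}
\label{app:pspace}

We give a polynomial-space algorithm that accepts if there is a continuous exact rule, and accepts only if there is a continuous \De-rule.

Rescale the shock so that $\Sigma=[0,1]$. By non-degeneracy we can compute rationals $\mu>0$ and $\Lambda\ge1$ of polynomial bit length such that $\max(a_i,l_i)\ge\mu$ everywhere, and the functions $f_i-r_i$ and $a_i-l_i$ are $\Lambda$-Lipschitz in $(\sigma,r)$. Call $\|f-r\|$ the \emph{residual} of $(\sigma,r)$. Let $\delta$ be the reciprocal of an integer of polynomial bit length such that $\zeta=3\Lambda\delta$ satisfies $(\Lambda+1)\zeta\le\eps\min(1,\mu/2)$.

Form a directed graph on the points $(\sigma,r)$ of the grid of mesh $\delta$ that have residual at most $\Lambda\delta$. There is an arc from $(\sigma,r)$ to $(\sigma',r')$ if their distance is at most $\delta$ and $\sigma\le\sigma'$. Accept if some path leads from $\sigma=0$ to $\sigma=1$. By Savitch's theorem this can be decided in polynomial space.

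If a continuous exact rule exists, sample its graph so that consecutive points are at distance less than $\delta$, and round all coordinates down to the grid. This gives an accepting path.

Conversely, an accepting path gives a polygonal curve $(\sigma(z),r(z))$, $z\in[0,1]$, with residual at most $2\Lambda\delta$. Replace $\sigma(z)$ by $(1-\delta)\sigma(z)+\delta z$, which is an increasing bijection of $[0,1]$. The curve becomes the graph of a continuous map $r$ on $\Sigma$ with residual at most $\zeta$. Put $\hat r_i=\min(1,r_i+\zeta)$. The residual of $\hat r$ is at most $(\Lambda+1)\zeta\le\eps$. If $a_i(\hat r)\ge(1+\eps)l_i(\hat r)$, then
\[
a_i(\hat r)-l_i(\hat r)\ge\eps\mu/2\ge\Lambda\zeta .
\]
Hence $a_i(r)\ge l_i(r)$, so $r_i\ge1-\zeta$ and $\hat r_i=1$. Thus $\hat r$ is a continuous \De-rule.

\end{document}
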